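# Minimax Regret in the Number of Changes for Online Control of Unknown Time Varying Dynamical Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors, the minimax dynamic regret for controlling an unknown time-varying linear system from output, disturbance and cost feedback in two settings: (i) matched disturbances with convex costs, and (ii) general systems with linear costs. The comparators are Disturbance Action Control (DAC) policies of path length at most $P$. For a system that changes $\Gamma$ times in $T$ steps, Muthirayan, Du, Shen and Khargonekar obtained regret $\widetilde O(\sqrt{T(1+P)}+\Gamma^{1/5}T^{4/5})$ in both settings. We show that the minimax regret is
$$\widetilde\Theta\big(\sqrt{T(1+P)}+(1+P)^{1/3}\Gamma^{2/3}\big)\ \text{ in (i)},\qquad \widetilde\Theta\big(\sqrt{T(1+P)}\big)\ \text{ in (ii)}.$$
Sublinear regret is therefore possible even if the system changes at every step. The optimal controller for (i) needs $P$ and is not computationally efficient. We also give an efficient controller that needs neither $P$ nor $\Gamma$. It is optimal in (ii) and has regret $\widetilde O(\sqrt{T(1+P)}+\Gamma)$ in (i).

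## I. Introduction

Online control measures a controller by its regret: its cost over $T$ steps minus the cost of a policy chosen in hindsight. For a known linear system with adversarial disturbances and convex costs, regret $\widetilde O(\sqrt T)$ is achievable against fixed policies [3]. Against DAC policies whose parameters travel a total distance $P$, the rate is $\widetilde O(\sqrt{T(1+P)})$ [4]. For an unknown time-invariant system, regret $\widetilde O(T^{2/3})$ is achievable [5].

Less is known when the system is both unknown and changing. Minasyan et al. [2] bound the regret by $\widetilde O(T^{2/3})$ plus a variability term. They also show that linear regret can be unavoidable when the disturbances are not observed. Muthirayan et al. [1] let the controller observe past disturbances. Given the number of changes $\Gamma$, they obtain $\widetilde O(\sqrt{T(1+P)}+\Gamma^{1/5}T^{4/5})$ in two settings, called S-1 and S-2 below.

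With observed disturbances one can also treat the plant as a bandit problem with memory, as in [6]. Batching [7] a $\sqrt T$-regret convex bandit algorithm [8] then gives $\widetilde O(T^{2/3})$ against fixed policies, with no gain when changes are rare. We ask *how the optimal regret depends jointly on $T$, $P$ and $\Gamma$.*

**Contribution**: We answer this question in both settings of [1]. The table lists the term added to $\sqrt{T(1+P)}$, up to logarithmic factors.

| | S-1 (convex costs) | S-2 (linear costs) | Must know |
|---|---|---|---|
| [1, Theorem 2] | $\Gamma^{1/5}T^{4/5}$ | $\Gamma^{1/5}T^{4/5}$ | $\Gamma$ |
| Theorem 1 (efficient) | $\Gamma$ | $0$ | neither $P$ nor $\Gamma$ |
| Theorem 2 | $(1+P)^{1/3}\Gamma^{2/3}$ | | $P$ |
| Theorem 3 (lower bound) | $(1+P)^{1/3}\Gamma^{2/3}$ | $0$ | |

Our upper bounds for convex costs also cover unmatched and partially observed systems, with each noisy measurement counted as one change.

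Theorem 2 rests on two ideas.

- The cost is known and the plant is linear. We use this to obtain, from a single observation, a bounded and almost unbiased estimate of a directional derivative, even for nonsmooth costs.
- Changes are not announced, so a probe must be held in place until one occurs. We find directions in which holding the probe is free, and show that they carry enough information.

Several components come from earlier work:

- rank tests for detecting switches from noise-free data [9];
- the Ader algorithm [10], and interleaving copies of a learner to handle delay [11];
- exponential weights on a multiscale tree [12], [13], with fixed share [14];
- high-order difference estimators [15] and randomized multilevel estimators [16];
- exploration adapted to the learner's local geometry [17], and a variance bonus for high-probability bounds [18];
- random update times to handle memory [6];
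- the multiscale random walk of [19], used in the lower bound.

Mixed bandit and full feedback with switching costs is studied in [20], for finitely many actions and with extra observations chosen by the learner.

*Notation*: $\|\cdot\|$ is the Euclidean or Frobenius norm, and $\|\cdot\|_2$ is the operator norm. We fix $T\ge4$ and $\delta\in(0,1/2)$. The notation $\widetilde O(\cdot)$ hides factors polynomial in $\log(T/\delta)$, the dimensions, $1/\gamma$ and the other constants of Section II. We write $a\lesssim b$ for $a\le\widetilde O(b)$.

## II. Problem Formulation

We use the model of [1]:
$$x_{t+1}=A_tx_t+B_tu_t+B_{t,w}w_t,\qquad y_t=C_tx_t+e_t,\qquad x_1=0,$$
where $x_t\in\mathbb R^n$, $u_t\in\mathbb R^m$, $y_t\in\mathbb R^p$ and $w_t\in\mathbb R^q$. All signals vanish for $t\le0$. The matrices $\theta_t=(A_t,B_t,B_{t,w},C_t)$, disturbances, noise and costs are arbitrary, unknown and fixed in advance. At step $t$ the controller sees $y_t$, chooses $u_t$, pays $c_t(y_t,u_t)$, and then sees $c_t$ and $w_t$.

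Let $G_t^{[k]}=C_tA_{t-1}\cdots A_{t-k+1}B_{t-k}$ for $1\le k<t$, and $G_t^{[k]}=0$ for $k\ge t$. Then
$$y_t=s_t+\sum_{k\ge1}G_t^{[k]}u_{t-k},$$
where $s_t$ is the output under zero input.

**Assumption 1 (System).** For all $t$ and $k$, $\|G_t^{[k]}\|_2\le\kappa_a\kappa_b(1-\gamma)^{k-1}$, $\|w_t\|\le\kappa_w$ and $\|s_t\|\le\kappa_s$, where $0<\gamma<1$.

**Assumption 2 (Cost Functions).** Each $c_t$ is convex, and $|c_t(z)-c_t(z')|\le L\max\{1,\|z\|,\|z'\|\}\|z-z'\|$. Without loss of generality $c_t(0)=0$.

*Remark 1 (Assumptions).* The bound on $s_t$ follows from the other two bounds in S-1, and the proofs of [1] use it in S-2. The dimensions and constants are known. We take $L$ and all the constants $\kappa$ to be at least one.

Put $h=\lceil\gamma^{-1}\log(T^2/\delta)\rceil$, so that $(1-\gamma)^h\le\delta/T^2$. Let $\mathbf w_t=(w_{t-1},\dots,w_{t-h})$.

**Definition 1.**

(i) $\mathcal M=\{M=[M^{[1]},\dots,M^{[h]}]:\|M^{[k]}\|\le\kappa_M\}$. A DAC policy $M^\star_{1:T}\in\mathcal M^T$ applies $u_t^\star=M_t^\star\mathbf w_t$. Its path length is $P_T=\sum_{t\ge2}\|M_t^\star-M_{t-1}^\star\|$.

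(ii) $\Gamma_T=\#\{t\ge2:\theta_t\ne\theta_{t-1}\}$ and $\Gamma_T^+=\Gamma_T+\#\{t:e_t\ne0\}$.

(iii) Setting S-1: $B_{t,w}=B_t$, $C_t=I$ and $e_t=0$, so that $\Gamma_T^+=\Gamma_T$. Setting S-2: $B_{t,w}=I$ and every $c_t$ is linear.

The policies of [1] have shorter memory and are included by padding with zeros. The regret against $M^\star_{1:T}$, whose outputs we denote by $y_t^\star$, is
$$R_T=\sum_{t=1}^Tc_t(y_t,u_t)-\sum_{t=1}^Tc_t(y_t^\star,u_t^\star).$$

## III. Online Learning Control Algorithm

**Change Point Detection**: The detector uses the regressor
$$\phi_t=(u_{t-1},\dots,u_{t-h-n},\ w_{t-1},\dots,w_{t-h-n},\ y_{t-h-1},\dots,y_{t-h-n})$$
and keeps a list of pairs $(\phi,y)$, initially empty. On seeing $y_t$ it acts as follows.

1. If $(\phi_t,y_t)$ lies in the span of the listed pairs, step $t$ *passes*.
2. Otherwise, if $\phi_t$ lies outside the span of the listed regressors, the pair is appended.
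3. Otherwise, the list is emptied.

Step $t$ is *certified* if $t>h$ and steps $t-h+1,\dots,t$ all pass. In that case let $\widehat\Theta$ be the minimum-norm matrix with $\widehat\Theta\phi=y$ for all listed pairs. The detector reports the blocks $\widehat G_t^{[1]},\dots,\widehat G_t^{[h]}$ of $\widehat\Theta$ that multiply $u_{t-1},\dots,u_{t-h}$.

Whenever the detector is used, every input includes an independent *dither*, uniform on $[-\delta/T^2,\delta/T^2]^m$.

**Online Optimization**: Our first controller estimates the derivative of the total cost with respect to each input, and passes it to Ader [10].

> **Algorithm 1.** Run $\tau=2h+1$ copies of Ader on $\mathcal M$. At step $t$, copy $t\bmod\tau$ supplies $M_t$, and $u_t=M_t\mathbf w_t+\xi_t$. After step $\min\{s+h,T\}$, copy $s\bmod\tau$ receives the loss $M\mapsto\langle\hat\lambda_s,M\mathbf w_s\rangle$. Let $I_s=[s,\min\{s+h,T\}]$.
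>
> *(a) Linear costs.* The $\xi_t$ are independent and uniform on $\{\pm1\}^m$, and $\hat\lambda_s=\xi_s\sum_{t\in I_s}c_t(y_t,u_t)$.
>
> *(b) Convex costs.* $\xi_t$ is the dither. At a certified step take $(g_t^y,g_t^u)\in\partial c_t(y_t,u_t)$, and set $\hat b_{t,0}=g_t^u$ and $\hat b_{t,k}=\widehat G_t^{[k]\top}g_t^y$. Let $\hat\lambda_s$ be the sum of $\hat b_{t,t-s}$ over certified $t\in I_s$.

Each step takes $\widetilde O(1)$ arithmetic operations and one cost or subgradient evaluation.

**Theorem 1 (Efficient Control).** Under Assumptions 1 and 2, Algorithm 1 satisfies the following bounds simultaneously for all DAC policies.

(a) If the costs are linear, then $R_T\lesssim\sqrt{T(1+P_T)}$ with probability at least $1-\delta$, for any number of changes.

(b) For convex costs, $R_T\lesssim\sqrt{T(1+P_T)}+\Gamma_T^+$ almost surely.

The proof is in Appendix A.

### A. Learning from Uncertified Steps

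Algorithm 1(b) discards the uncertified steps. To learn from them, we reduce control to the following game.

**The Game**: There are at most $T$ rounds. An adversary fixes in advance:

- affine 1-Lipschitz maps $a_i:\mathbb R^d\to\mathbb R^N$ with $\|a_i(0)\|\le1$;
- convex 1-Lipschitz functions $F_i:\mathbb R^N\to\mathbb R$ with $F_i(0)=0$;
- a set $\mathcal U$ of *hidden* rounds. The other rounds are *open*.

The loss in round $i$ is $f_i=F_i\circ a_i$. After playing $X_i$, the learner sees $F_i$, the vector $a_i(X_i)$, and whether the round is open. In an open round it also sees the map $a_i$. In our application $d,N\lesssim1$.

**A.1. Multiscale Weights**: Let $H=\lceil\log_2T\rceil$. Consider the tree of words of length at most $H$ over the alphabet $\{-3,\dots,3\}^d$. The leaf $(\epsilon_1,\dots,\epsilon_H)$ represents the point $\sum_k2^{-k}\epsilon_k\in[-3,3]^d$. The points below a node of depth $k-1$ have diameter at most $D_k=12\sqrt d\,2^{-k}$.

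Each internal node $\nu$ holds a distribution $\pi(\cdot|\nu)$ on its children, initially uniform. These distributions define a random path $\nu_0,\dots,\nu_H$ ending at a random point $Z$. Set
$$\bar X=\mathbb E_\pi Z,\qquad \Delta_k=\mathbb E_\pi[Z|\nu_k]-\mathbb E_\pi[Z|\nu_{k-1}],\qquad S=\frac1H\sum_{k=1}^H\frac{\mathbb E_\pi[\Delta_k\Delta_k^\top]}{D_k}.$$
Since $\|\Delta_k\|\le D_k$, we have $0\preceq S\preceq D_1I$.

To update with a loss $\ell$, put $V=\ell$ on the leaves. Let $\eta_k=\eta/D_k$ and $\alpha=1/(2T)$, with $\eta$ given in Definition 2. For a node $\nu$ of depth $k-1$ with children $\nu'$, put
$$V(\nu)=-\frac1{\eta_k}\log\sum_{\nu'}\pi(\nu'|\nu)e^{-\eta_kV(\nu')},\qquad \pi^+(\nu'|\nu)=(1-\alpha)\pi(\nu'|\nu)e^{\eta_k(V(\nu)-V(\nu'))}+\frac{\alpha}{7^d}.\tag{1}$$

**A.2. Exploration**: Let $\mu\in[1/T,1]$ be a power of two. A *seed* consists of four independent draws: a uniform standard basis vector $\mathbf e$, a uniform $l\in\{0,\dots,H\}$, a uniform $j\in\{\pm1,\dots,\pm H\}$, and a type. The type determines a direction $v$ and a bound $\bar v\ge\|v\|$.

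| Type | Probability | $v$ | $\bar v$ |
|---|---|---|---|
| $r\in\{\mu,2\mu,4\mu,\dots,1\}$ | $\mu/(4r)$ | $rS(rI+S)^{-1}\mathbf e$ | $r$ |
| $*$ | $\mu^2/2$ | $\mathbf e$ | $1$ |
| $0$ | the rest | $0$ | $0$ |

The amplitude is $\sigma=j\rho_l\in[-1,1]$, where $\rho_l=2^{-l}/H$. Let $Q=\mathbb E[vv^\top]$, where the expectation is over a fresh seed with $S$ fixed.

**A.3. Gradient Estimation**: Let $F^l(z)=\mathbb E F(z+\sqrt{2H}\rho_l\xi)$ with $\xi\sim\mathcal N(0,I_N)$, and let $F^{-1}$ denote the zero function. From the single observation $a(\bar X+\sigma v)$ we form
$$\hat\partial=\frac{2H(H+1)\beta_j}{\rho_l}\,(F^l-F^{l-1})\big(a(\bar X+\sigma v)\big),\qquad \beta_j=\frac{(-1)^{j+1}(H!)^2}{j\,(H-j)!\,(H+j)!}.\tag{2}$$

**Definition 2 (Parameters).** $K=2H(H+1)\big(H(1+4\sqrt d)+\sqrt{2HN}\big)$ and $\eta=\mu^2/\big(4dH(K+2D_1)\big)$.

> **Learner($\mu$).** Split the rounds into epochs. An epoch ends after a hidden round or after $1/\mu$ rounds, whichever comes first. Draw a new seed at the start of each epoch. In round $i$:
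>
> 1. Compute $\bar X_i,S_i,v_i,Q_i$ from the current weights and seed. Play $X_i=\bar X_i+\sigma v_i\in[-4,4]^d$.
> 2. If the round is open, apply (1) with $\ell_i=f_i$.
> 3. If it is hidden, set $\hat g_i=\hat\partial\,Q_i^{-1}v_i$ and $b_i(z)=\mu^2(z-\bar X_i)^\top Q_i^{-1}(z-\bar X_i)$. Apply (1) with $\ell_i(z)=\langle\hat g_i,z-\bar X_i\rangle-b_i(z)$.

**A.4. Online Control Policy**: Let $d=mqh$ and $N=2h(p+m)$. View $X\in\mathbb R^d$ as an $m\times qh$ matrix, and write $u_t(X)=\kappa_MX\mathbf w_t$. Inputs of this form with $X\in[-4,4]^d$ have norm $\widetilde O(1)$, and so do the resulting outputs.

On any one output, the dithers and the inputs older than $h$ steps have a combined effect of $\ell_1$-norm at most a known $\varepsilon_0\lesssim\delta/T^2$. To mask this effect, we blur the outputs passed to the learner by independent vectors $\omega_t$. Each $\omega_t$ is uniform on a centered cube of side $2T\varepsilon_0/\delta\lesssim1/T$.

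Let $1\le R\lesssim1$ bound the norm of all such output-input pairs, including blurred and truncated ones. Put
$$\bar c_t(z)=\min_{\|z'\|\le R}\{c_t(z')+LR\|z-z'\|\}.$$
This function is convex and $LR$-Lipschitz, and it equals $c_t$ on the ball of radius $R$. Let $\kappa_0\lesssim1$ be a sufficiently large scaling constant.

> **Algorithm 2.** Input: a path length budget $P\in[0,T]$.
>
> 1. Cut time into blocks of $h$ steps. For $i\le J=\lfloor T/(2h)\rfloor$, draw $j_i$ independently and uniformly from $\{2i-1,2i\}$. Put $j_{J+1}=2J+1$. Round $i$ consists of blocks $j_i,\dots,j_{i+1}-1$. Its steps outside block $j_i$ are *scored*.
> 2. During round $i$, apply $u_t(X_i)$ plus the dither. Outside all rounds, apply only the dither. Run the detector on the true signals.
> 3. After round $i$, give the learner $F_i((z_t)_t)=\kappa_0^{-2}\sum_t\bar c_t(\kappa_0z_t)$ and $a_i(X_i)=\kappa_0^{-1}(y_t+\omega_t,u_t(X_i))_t$. Here $t$ ranges over the scored steps, and vectors are padded with zeros.
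> 4. Declare the round open if all its scored steps are certified. In that case also give the learner the linear part of $a_i$, namely $X\mapsto\kappa_0^{-1}\big(\sum_{k\le h}\widehat G_t^{[k]}u_{t-k}(X),\,u_t(X)\big)_t$.
> 5. Generate the $X_i$ in phases $k=0,1,\dots$. Phase $k$ ends after $2^k$ hidden rounds. It runs a fresh Learner($\mu$), where $\mu$ is the largest power of two not exceeding $\min\{1,\ ((1+P)/T)^{1/4},\ ((1+P)/2^k)^{1/3}\}$.

**Main Result**:

**Theorem 2 (Optimal Control).** Under Assumptions 1 and 2, with probability at least $1-\delta$, Algorithm 2 satisfies
$$R_T\lesssim\sqrt{T(1+P)}+(1+P)^{1/3}(\Gamma_T^+)^{2/3}$$
against every DAC policy with $P_T\le P$.

The proof is in Appendix B.

*Remark 2 (Arbitrary Variation).* We always have $\Gamma_T^+\le2T$. The regret is therefore $\widetilde O((1+P)^{1/3}T^{2/3})$ for convex costs, arbitrary bounded noise and arbitrary changes. In particular, the linear lower bound of [2] does not extend to controllers that observe the disturbances.

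## IV. Lower Bounds

**Theorem 3.** Let $n=m=p=q=2$, $\kappa_a\kappa_b\ge3$, $L\ge7$ and $P,\Gamma\in[0,T]$. There is an absolute constant $c>0$ such that the following holds for every randomized controller with bounded inputs, whatever the bound.

(a) Some instance that belongs to both S-1 and S-2, with $\Gamma_T=0$, has
$$\mathbb E\max_{P_T\le P}R_T\ge c\sqrt{T(1+P)}.$$

(b) Some instance of S-1 with $\Gamma_T\le\Gamma$ has
$$\mathbb E\max_{P_T\le P}R_T\ge c\,(1+P)^{1/3}\Gamma^{2/3}/\log T.$$

The proof is in Appendix C. Our controllers always have regret $\widetilde O(T)$, so taking $\delta=1/T$ turns Theorems 1 and 2 into bounds in expectation. This gives the following.

**Corollary 1 (Minimax Regret).** With at most $\Gamma$ changes and path length at most $P$, the minimax expected regret is $\widetilde\Theta(\sqrt{T(1+P)}+(1+P)^{1/3}\Gamma^{2/3})$ in S-1 and $\widetilde\Theta(\sqrt{T(1+P)})$ in S-2.

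In S-1, the known-system rate is thus attainable exactly when $\Gamma$ is at most $T^{3/4}(1+P)^{1/4}$, up to logarithmic factors.

**Corollary 2 (Best Switching Policy).** In S-1 and S-2, consider the best DAC policy that switches only when the system changes. With probability at least $1-\delta$, Algorithm 1 has regret $\widetilde O(\sqrt{T(1+\Gamma_T)})$ against it.

This follows from Theorem 1, because such a policy has $P_T\le2\kappa_M\sqrt h\,\Gamma_T$. The corresponding bound in [1, Corollary 1] is $\widetilde O(\Gamma_T^{1/5}T^{4/5})$.

## V. Conclusion

With disturbance feedback, $\Gamma$ unknown changes add $(1+P)^{1/3}\Gamma^{2/3}$ to the minimax regret in S-1 and add nothing in S-2.

Three limitations remain. Algorithm 2 stores a tree with $7^{dH}$ leaves, and we do not know an efficient algorithm with the same guarantee. It also needs the budget $P$. Finally, the detector uses exact rank tests. These suit the noise-free setting S-1, but we make no claim about finite precision, or about optimality for noisy systems that change rarely.

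## Appendix A: Proof of Theorem 1

**Lemma 1.** There is a deterministic set $\mathcal C\subseteq[1,T]$, depending only on the instance, such that the following hold almost surely under any controller that uses the dither.

(i) The certified steps are exactly those in $\mathcal C$.

(ii) $\widehat G_t^{[k]}=G_t^{[k]}$ for all $t\in\mathcal C$ and $k\le h$.

(iii) $T-|\mathcal C|\lesssim1+\Gamma_T^+$.

*Proof.* The dither gives $u_{1:T}$ a density, so we may discard Lebesgue-null sets of input sequences.

(i) Form the matrix whose $t$-th column is $(\phi_t,y_t)$. Its entries are affine in $u_{1:T}$, so its minors are polynomials. Discard the zero sets of the minors that are not identically zero. On what remains, every submatrix has constant rank. The detector's decisions depend only on these ranks.

(ii) The listed regressors are always linearly independent, so $\widehat\Theta$ exists. For $t\in\mathcal C$, the list holds the pairs from a fixed set of steps no later than $t-h$. Hence $\widehat\Theta$ is a function of $u_{1:t-h-1}$. So are all entries of $\phi_t$ other than $u_{t-1},\dots,u_{t-h}$. Since step $t$ passes,
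$$0=y_t-\widehat\Theta\phi_t=\sum_{k=1}^h(G_t^{[k]}-\widehat G_t^{[k]})u_{t-k}+(\text{a function of }u_{1:t-h-1}).$$
Fix $u_{1:t-h-1}$. If some $\widehat G_t^{[k]}\ne G_t^{[k]}$, this equation confines $u_{t-h:t-1}$ to a null set. Fubini's theorem gives (ii).

(iii) Let $h'=h+n$. Call $t>h'$ *regular* if $\theta$ is constant and $e=0$ on $[t-h',t]$. At most $(h'+1)(1+\Gamma_T^+)$ steps are not regular. The number of maximal runs of regular steps is no larger.

Along one such run the system is constant. By the Cayley–Hamilton theorem, $A^{h'}=\sum_{i=0}^{n-1}a_iA^i$ for some scalars $a_i$. The state $x_{t-h'}$ then cancels from $y_t-\sum_ia_iy_{t-h'+i}$. Hence $y_t=\Theta\phi_t$ throughout the run, for a single matrix $\Theta$.

Once the list is emptied during the run, all listed pairs obey this relation, so it is not emptied again in that run. The list never holds more than $\dim\phi_t$ pairs. Thus at most $2\dim\phi_t+1$ steps of the run fail to pass. Each step that fails to pass prevents at most $h$ certifications, which gives (iii). $\square$

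We use the following consequence of [10, Theorem 4]. Take a closed convex domain of diameter at most $D$ that contains $0$, and $T'$ convex losses with gradients bounded by $G$. Given $D$, $G$ and $T'$, Ader has regret $O(G\sqrt{T'D(D+P)})$ against every comparator sequence, where $P$ is that sequence's path length. Ader is deterministic, so this holds for every realized sequence of losses.

We now prove the theorem. All inputs, outputs and estimates $\hat\lambda_s$ have norm $\widetilde O(1)$, using Lemma 1(ii) in case (b). Every subsequence of $M^\star_{1:T}$ has path length at most $P_T$. Summing over the $\tau$ copies gives
$$\sum_s\langle\hat\lambda_s,(M_s-M_s^\star)\mathbf w_s\rangle\lesssim\sqrt{T(1+P_T)}.\tag{3}$$

Let $\mathcal T=[1,T]$ in case (a) and $\mathcal T=\mathcal C$ in case (b). Define $b_{t,k}$ like $\hat b_{t,k}$ but with the true $G_t^{[k]}$, and let $\lambda_s=\sum_{t\in\mathcal T\cap I_s}b_{t,t-s}$. By convexity and the choice of $h$, for $t\in\mathcal T$,
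$$c_t(y_t,u_t)-c_t(y_t^\star,u_t^\star)\le\sum_{k=0}^h\langle b_{t,k},u_{t-k}-u^\star_{t-k}\rangle+\widetilde O(1/T).$$
Therefore
$$R_T\le\sum_s\langle\lambda_s,(M_s-M_s^\star)\mathbf w_s+\xi_s\rangle+\widetilde O(1+T-|\mathcal T|).\tag{4}$$

In case (b), $\hat\lambda_s=\lambda_s$ and $\|\xi_s\|\lesssim T^{-2}$. The claim follows from (3), (4) and Lemma 1(iii).

In case (a), $\lambda_s$ is deterministic. The estimate $\hat\lambda_s$ depends only on $\xi_{1:s+h}$, so $M_t$ depends only on $\xi_{1:t-h-1}$. Given $\xi_{1:s-1}$, the matrices $M_1,\dots,M_{s+h}$ are therefore fixed. The sum $\sum_{t\in I_s}c_t(y_t,u_t)$ is then affine in $\xi_{s:s+h}$, with coefficient $\lambda_s$ on $\xi_s$. Hence $\mathbb E[\hat\lambda_s|\xi_{1:s-1}]=\lambda_s$.

For a fixed comparator, the terms
$$\langle\lambda_s-\hat\lambda_s,(M_s-M_s^\star)\mathbf w_s\rangle+\langle\lambda_s,\xi_s\rangle$$
are martingale differences of size $\widetilde O(1)$ along each residue class modulo $\tau$. By Azuma's inequality, their sum is at most $\widetilde O(\sqrt T)$ with probability $1-\delta/T$. With (3) and (4), this proves the bound for that comparator.

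Finally, for each $k\in[1,T]$, the cheapest policy of path length at most $2\kappa_M\sqrt h\,k$ is deterministic. A union bound over these $T$ policies gives the bound for all policies. $\blacksquare$

## Appendix B: Proof of Theorem 2

**Lemma 2 (Estimator).** Let $f=F\circ a$ be a loss of the game, and let $\tilde f=F^H\circ a$. Then $\tilde f$ is convex, smooth and 1-Lipschitz, and $|\tilde f-f|\lesssim1/T$. For fixed $\bar X\in[-3,3]^d$ and $\|v\|\le1$,
$$|\hat\partial|\le K,\qquad \big|\mathbb E_{l,j}\hat\partial-\langle\nabla\tilde f(\bar X),v\rangle\big|\le2(H+1)/T^2.$$

*Proof.* Smoothing preserves convexity and the Lipschitz constant. Since $F$ is 1-Lipschitz, $|F^l-F|\le\sqrt{2HN}\rho_l$. Using the same $\xi$ at both levels gives $|F^l-F^{l-1}|\le\sqrt{2HN}\rho_l$ for $l\ge1$. Also $|F(a(\bar X+\sigma v))|\le1+4\sqrt d$ and $|\beta_j|\le1$. These facts give the claims on $\tilde f$ and the bound $|\hat\partial|\le K$.

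For the bias, write $a(\bar X+sv)=z+sb$ with $\|b\|\le1$. Let $\varphi_l(s)=(F^l-F^{l-1})(z+sb)$. If $\psi$ is the density of $\mathcal N(0,\rho_l^2I)$, then $F^l=F*\psi^{*2H}$, and so
$$\partial_b^{2H+1}F^l=(\partial_bF)*(\partial_b\psi)^{*2H}.$$
We have $\|\partial_bF\|_\infty\le1$ and $\|\partial_b\psi\|_{L^1}\le1/\rho_l$. Applying this at levels $l$ and $l-1$ gives $|\varphi_l^{(2H+1)}|\le2\rho_l^{-2H}$.

The sum $\rho_l^{-1}\sum_j\beta_j\varphi_l(j\rho_l)$ is the derivative at $0$ of the polynomial that interpolates $\varphi_l$ at $0,\pm\rho_l,\dots,\pm H\rho_l$. By the Lagrange remainder formula, it differs from $\varphi_l'(0)$ by at most
$$\frac{(H!)^2}{(2H+1)!}\,\rho_l^{2H}\sup|\varphi_l^{(2H+1)}|\le2\cdot4^{-H}\le\frac{2}{T^2}.$$
Summing over $l$ finishes the proof, because $\sum_l\varphi_l'(0)=\langle\nabla\tilde f(\bar X),v\rangle$. $\square$

**Lemma 3 (Weights).**

(i) For every convex $f$ and every vector $o$ with $\|o\|\le1$,
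$$\tfrac12f(\bar X+So)+\tfrac12f(\bar X-So)\le\mathbb E_\pi f(Z).$$

(ii) Let $\ell=\langle g,\cdot\rangle+\varphi$, where $\varphi$ is $\Lambda'$-Lipschitz on $[-3,3]^d$. Suppose $\Lambda=\|g\|+\Lambda'\le1/(2H\eta)$. Then
$$\mathbb E_\pi\ell(Z)-V(\nu_0)\lesssim\eta\,(g^\top Sg+\Lambda'^2),\qquad \|\bar X^+-\bar X\|+\|S^+-S\|_2\lesssim\eta\Lambda+1/T.$$

(iii) Let $X_i^\star\in[-1,1]^d$ have path length at most $P$. There are leaves $Z_i^\star$, depending only on this sequence, such that $\|Z_i^\star-X_i^\star\|\le\sqrt d/T$ and, for all losses $\ell_i$,
$$\sum_i\big[V_i(\nu_0)-\ell_i(Z_i^\star)\big]\lesssim(1+P)/\eta.$$

*Proof.* (i) Let $\chi=H^{-1}\sum_k\langle\Delta_k,o\rangle/D_k$. Then $|\chi|\le1$ and $\mathbb E_\pi\chi=0$. Martingale increments are orthogonal, so $\mathbb E_\pi[\chi Z]=So$. Thus $1\pm\chi$ are probability densities under which $Z$ has mean $\bar X\pm So$. Apply Jensen's inequality to each and average.

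(ii) Let $U(\nu)=\mathbb E_\pi[\ell(Z)|\nu]$ and $E=U-V$. Jensen's inequality and induction give $E\ge0$. Both $U(\nu)$ and $V(\nu)$ lie between the extreme values of $\ell$ below $\nu$.

Fix $\nu$ of depth $k-1$ and draw a child $\nu'$ from $\pi(\cdot|\nu)$. The values $V(\nu)$, $V(\nu')$ and $U(\nu')$ lie in one interval of length $\Lambda D_k$, and $\eta_k\Lambda D_k\le1/(2H)$. Using $e^x\le1+x+x^2$ for $|x|\le1$,
$$\mathbb EV(\nu')-V(\nu)\le\eta_k\operatorname{Var}V(\nu')\le2\eta_k\operatorname{Var}U(\nu')+2\eta_k\mathbb E[E(\nu')^2].$$
The last term is at most $H^{-1}\mathbb E[E(\nu')]$. Hence
$$E(\nu)\le(1+1/H)\,\mathbb E[E(\nu')]+2\eta_k\operatorname{Var}U(\nu').$$
Unroll this recursion from the root, and use $|U(\nu_k)-U(\nu_{k-1})|\le|\langle g,\Delta_k\rangle|+\Lambda'D_k$. The result is $E(\nu_0)\le4e\eta\,(Hg^\top Sg+2D_1\Lambda'^2)$, which is the first bound.

Next, (1) gives $\pi^+(\cdot|\nu)\ge(1-\alpha-\eta\Lambda)\pi(\cdot|\nu)$. So the law of the path below any node changes by at most $\varepsilon=H(\alpha+\eta\Lambda)$ in total variation. It follows that $\bar X$ moves by at most $\varepsilon D_1$, and that each value of $\Delta_k$ moves by at most $2\varepsilon D_k$. Then $\mathbb E_\pi[\Delta_k\Delta_k^\top]$ moves by at most $6\varepsilon D_k^2$, which gives the second bound.

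(iii) For a leaf $z$ with ancestors $\nu_0,\dots,\nu_H$, define
$$\Phi_i(z)=\sum_{k=1}^H\eta_k^{-1}\log\frac1{\pi_i(\nu_k|\nu_{k-1})}.$$
Drop the last term in the update (1), take logarithms, and sum along the path:
$$V_i(\nu_0)-\ell_i(z)\le\Phi_i(z)-\Phi_{i+1}(z)+4\alpha D_1/\eta.\tag{5}$$
Each logarithm in $\Phi_i$ lies in $[0,\log(7^d/\alpha)]$. Hence $0\le\Phi_i\lesssim1/\eta$. If $z$ and $z'$ first differ at depth $k$, then $|\Phi_i(z)-\Phi_i(z')|\lesssim2^{-k}/\eta$.

For each $k\in[1,H]$, keep a marker $z^k\in2^{-k}\mathbb Z^d$. Set it to a grid point nearest to $X_i^\star$ in the first round, and again whenever $\|z^k-X_i^\star\|_\infty>2^{-k}$. The comparator travels at least $2^{-k-1}$ between resets, so there are at most $2^{k+1}P$ resets after the first round.

With $z^0=0$, the letters $\epsilon_k=2^k(z^k-z^{k-1})$ lie in $\{-3,\dots,3\}^d$. They spell a leaf $Z_i^\star$ that represents $z^H$. Consecutive leaves first differ at depth $k$ only if marker $k$ was reset. So the changes of leaf alter $\Phi$ by $\widetilde O(P/\eta)$ in total, and summing (5) proves (iii). $\square$

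**Lemma 4 (The Game).** Fix $X_i^\star\in[-1,1]^d$ with path length at most $P$, and let $\log(1/\delta')\lesssim1$. With probability at least $1-3\delta'$, the regret $\sum_i[f_i(X_i)-f_i(X_i^\star)]$ and the movement $\sum_i\|X_{i+1}-X_i\|$ of Learner($\mu$) are each at most
$$\widetilde O\big((1+P)\mu^{-2}+\mu^2T+\mu|\mathcal U|\big).\tag{6}$$

*Proof.* The epochs are deterministic, and there are at most $|\mathcal U|+\mu T+1$ of them. Only the last round of an epoch can be hidden. Hence the earlier seeds determine $\bar X_i$, $S_i$ and $Q_i$ for *every* round of the current epoch. Below, $\mathbb E$ is the expectation over the current seed given the earlier ones.

*Step 1: the exploration design.* We claim that
$$\mathbb E\bar v\lesssim\mu,\qquad Q\succeq\frac{\mu^2}{2d}I,\qquad Q\succeq\frac{\mu}{16dD_1}S.\tag{7}$$
The first two bounds follow from the table in A.2. For the third, note that $Q$ is a function of $S$, so it suffices to check each eigenvalue $\lambda$ of $S$. If $\lambda\le\mu$, the second bound is enough. Otherwise take the largest type $r\le\min\{\lambda,1\}$. Then $r\ge\lambda/D_1$ and $r\lambda/(r+\lambda)\ge r/2$. This type contributes at least $\mu r/(16d)$, as required.

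In a hidden round, Lemma 2 and (7) give
$$\|\hat g_i\|\le2dK/\mu^2,\qquad \mathbb E[\hat g_i\hat g_i^\top]\preceq K^2Q_i^{-1},\qquad \|\mathbb E\hat g_i-g_i\|\lesssim\frac1{\mu T^2}\le\frac1T,\tag{8}$$
where $g_i=\nabla\tilde f_i(\bar X_i)$. The last bound uses $\mathbb E\|Q_i^{-1}v_i\|\le(\operatorname{tr}Q_i^{-1})^{1/2}\lesssim1/\mu$.

The bonus $b_i$ is $4dD_1$-Lipschitz on $[-3,3]^d$. By the choice of $\eta$, Lemma 3(ii) therefore applies in every round. Also $\operatorname{Cov}_\pi Z\preceq HD_1S_i$, so (7) gives $\mathbb E_\pi b_i(Z)\lesssim\mu$.

*Step 2: open rounds.* Let $O_i=\frac12[f_i(\bar X_i+\sigma v_i)-f_i(\bar X_i-\sigma v_i)]$. Unless the type is $*$, we have $\sigma v_i=S_io$ with $\|o\|\le1$, and Lemma 3(i) gives $f_i(X_i)-O_i\le\mathbb E_\pi f_i(Z)$. For type $*$ the same inequality holds with an added $1$. By Lemma 3(ii),
$$f_i(X_i)-f_i(Z_i^\star)\le[V_i(\nu_0)-\ell_i(Z_i^\star)]+O_i+\mathbf 1\{\text{type }*\}+\widetilde O(\mu^2).\tag{9}$$

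*Step 3: hidden rounds.* Let $\zeta_i=\bar X_i-Z_i^\star$ and $W_i=\langle g_i-\hat g_i,\zeta_i\rangle$. By convexity of $\tilde f_i$,
$$f_i(X_i)-f_i(Z_i^\star)\le\bar v+\langle g_i,\zeta_i\rangle+\widetilde O(1/T).$$
By the definition of $\ell_i$,
$$\langle\hat g_i,\zeta_i\rangle=\mathbb E_\pi\ell_i(Z)-\ell_i(Z_i^\star)+\mathbb E_\pi b_i(Z)-b_i(Z_i^\star).$$
Combining these with Lemma 3(ii) gives
$$f_i(X_i)-f_i(Z_i^\star)\le[V_i(\nu_0)-\ell_i(Z_i^\star)]+[W_i-b_i(Z_i^\star)]+\widetilde O(\mu+\bar v+\mu^2\hat g_i^\top S_i\hat g_i).\tag{10}$$

*Step 4: movement.* We have $rS(rI+S)^{-1}=rI-r^2(rI+S)^{-1}$. By the resolvent identity, this matrix is 1-Lipschitz in $S\succeq0$ for the operator norm. So within an epoch, Lemma 3(ii) gives $\|X_{i+1}-X_i\|\lesssim\mu^2+1/T$. At the end of an epoch the bound gains the old and new values of $\bar v$. If round $i$ is hidden, it also gains $\widetilde O(\mu^2\|\hat g_i\|)$.

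*Step 5: concentration.* Let $Y_k$ be adapted with $|Y_k|\le B$, and let $\mathbb E_k$ be the expectation given the past. With probability at least $1-\delta'$,
$$\sum_kY_k\le\sum_k\big(\mathbb E_kY_k+\mathbb E_kY_k^2/B\big)+B\log(1/\delta').\tag{11}$$
This follows from $e^x\le1+x+x^2$ and Markov's inequality. We apply it three times, with one term per epoch and $B\lesssim\mu^{-2}$.

First take
$$Y=\bar v+\mu^{-1}\mathbf 1\{\text{type }*\}+\mu^2\hat g^\top S\hat g+\mu^2\|\hat g\|,$$
where $\hat g$ and $S$ belong to the hidden round of the epoch, and $\hat g=0$ if there is none. By (7) and (8), $0\le Y\lesssim\mu^{-2}$ and
$$\mathbb EY\lesssim\mu+\mu^2\operatorname{tr}(SQ^{-1})+\mu^2(\operatorname{tr}Q^{-1})^{1/2}\lesssim\mu.$$
Also $\mathbb EY^2/B\le\mathbb EY$.

Second, take the sum of the $O_i$ over the open rounds of the epoch. It is odd in $\sigma$, so its mean is zero. Its absolute value is at most $\bar v/\mu$. With $B=\mu^{-2}$, its second-moment term in (11) is at most $\mathbb E\bar v^2\lesssim\mu$.

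Third, take $W_i$. By (8), $|W_i|\lesssim\mu^{-2}$, $|\mathbb EW_i|\lesssim1/T$, and
$$\mathbb EW_i^2\le2\|\zeta_i\|^2+2K^2\zeta_i^\top Q_i^{-1}\zeta_i.$$
Choosing $B\ge2K^2\mu^{-2}$ gives $\mathbb EW_i^2/B\le b_i(Z_i^\star)+\widetilde O(\mu^2)$.

Thus the sums of $Y$, of $O_i$ and of $W_i-b_i(Z_i^\star)$ are each at most $\widetilde O(\mu^{-2}+\mu(|\mathcal U|+\mu T+1))$. With Step 4, the first of these bounds the movement. For the regret, sum (9) and (10) and apply Lemma 3(iii). Replacing $Z_i^\star$ by $X_i^\star$ costs at most $\sqrt d$ in total. $\square$

We now prove the theorem. It suffices to compete with the cheapest policy $M^\star_{1:T}$ of path length at most $P$, which is deterministic.

*Coupling with an oblivious game.* Let $\bar u_t$ be the input without its dither, and let
$$r_t=y_t-s_t-\sum_{k\le h}G_t^{[k]}\bar u_{t-k},\qquad\text{so that }\|r_t\|_1\le\varepsilon_0.$$
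Let $\omega_t'$ be $\omega_t+r_t$ reduced modulo the blurring cube.

Condition on all seeds, all dithers, all $j_i$, and $\omega_{1:t-1}$. Then $r_t$ is fixed, so $\omega_t'$ is uniform on the cube. Hence the sequence $\omega'_{1:T}$ is independent of the seeds and the $j_i$. Each step wraps around the cube with probability at most $\delta/(2T)$. So with probability at least $1-\delta/2$, we have $\omega_t'=\omega_t+r_t$ for all $t$.

Define
$$z_t(X)=\Big(s_t+\omega_t'+\sum_{k\le h}G_t^{[k]}u_{t-k}(X),\ u_t(X)\Big).$$
The *ideal game* has the same functions $F_i$, and has $a_i(X)=\kappa_0^{-1}(z_t(X))_t$ over the scored steps of round $i$. A round is hidden if one of its scored steps lies outside $\mathcal C$. Given $\omega'_{1:T}$ and the $j_i$, this game is fixed independently of the seeds. It meets the normalization of Section III-A when $\kappa_0$ is large enough. By Lemma 1, $|\mathcal U|\lesssim1+\Gamma_T^+$.

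The $h$ inputs that precede a scored step of round $i$ all use $X_i$. So if no step wraps around, Lemma 1 and induction on $i$ show that, almost surely, the learner receives exactly the feedback of the ideal game. From now on, $X_i$ denotes the play in the ideal game.

*Regret in the game.* Call blocks $2i-1$ and $2i$ *pair $i$*. Let $X_i^\star=M_t^\star/\kappa_M$, where $t$ is the first step of pair $i$. This sequence lies in $[-1,1]^d$ and has path length at most $P$.

The phases are determined by $\mathcal U$. There are $O(\log T)$ of them, and each has $2^k\le|\mathcal U|+1$. Substitute each phase's $\mu$ into (6) and sum. With probability at least $1-\delta/4$, both the regret and the movement in the ideal game are at most
$$\widetilde O\big(\sqrt{T(1+P)}+(1+P)^{1/3}(\Gamma_T^+)^{2/3}\big).\tag{12}$$

*From the game to control.* Let $\Psi_j(X)$ be the sum of $\bar c_t(z_t(X))$ over block $j$. This function is $\widetilde O(1)$-Lipschitz. For a block $j$ in pair $i\ge2$, set
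$$E_j=\Psi_j(X_{i-1})-\Psi_j(X_{i-1}^\star).$$
Let $P_i$ be the path length of $M^\star$ over pairs $i-1$ and $i$, so that $\sum_iP_i\le2P$. Put $\varepsilon_i=\|X_i-X_{i-1}\|+P_i+1/T$.

Blocks $2i-2$, $2i-1$ and $2i$ use only $X_{i-1}$ and $X_i$. So if no step wraps around, the control regret on pair $i$ is at most $E_{2i-1}+E_{2i}+\widetilde O(\varepsilon_i)$.

Let $j_i'$ be the block of pair $i$ other than $j_i$. It is scored, and it belongs to round $i-1$ or round $i$. So $E_{j_i'}$ is within $\widetilde O(\varepsilon_i)$ of $\kappa_0^2$ times that block's contribution to the regret of the game.

Finally, $X_{i-1}$ depends only on the seeds, $\omega'_{1:T}$ and $j_1,\dots,j_{i-1}$. Hence the terms $E_{2i-1}+E_{2i}-2E_{j_i'}$ are martingale differences of size $\widetilde O(1)$. The first pair and the steps after the last pair contribute $\widetilde O(1)$. By Azuma's inequality, outside a further event of probability $\delta/4$,
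$$R_T\le2\kappa_0^2\sum_i[f_i(X_i)-f_i(X_i^\star)]+\widetilde O\Big(\sum_{i\ge2}\|X_i-X_{i-1}\|+P+\sqrt T\Big).$$
Since $P\le T$, the theorem follows from (12). $\blacksquare$

## Appendix C: Proof of Theorem 3

Notation in this appendix is local, and superscripts on $x$ and $u$ denote coordinates. We construct random instances; averaging then gives a fixed one. In both parts $A_t=0$, $C_t=I$, $e_t=0$ and $w_t=(0,1)$. From step 2 on, a DAC policy can apply $u=(\pm1,0)$, and each change of sign adds 2 to its path length.

**Part (a).** Take $B_t=B_{t,w}=I$ and $c_t(y,u)=\chi_tu^1$, with independent uniform signs $\chi_t$. Every controller has expected cost zero.

Starting at step 2, form $K=\min\{1+\lfloor P/2\rfloor,T-1\}$ segments of length $N=\lfloor(T-1)/K\rfloor$. The comparator uses the better sign on each segment. By Khintchine's inequality its expected cost is at most $-K\sqrt{N/2}$, which proves (a).

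**Part (b).** Put
$$K=1+\lfloor P/2\rfloor,\qquad N=\lfloor\Gamma/(2K)\rfloor,\qquad H=1+\lfloor\log_2N\rfloor,\qquad \epsilon=\frac{N^{-1/3}}{20H},\qquad \sigma=\frac1{4H}.$$
If $N=0$ or $\epsilon N<1$, then $\Gamma=O(1+P)$ and (b) follows from (a). So assume $\epsilon N\ge1$.

*The instance.* Starting at step 2, place $K$ consecutive, independent segments of length $N$. Outside them, take $B_t=B_{t,w}=0$ and $c_t(x,u)=x^1$.

Index the steps of one segment by $t=1,\dots,N$. Draw a uniform sign $\chi$ and independent $\zeta_t,\xi_t\sim\mathcal N(0,\sigma^2)$. Following [19], let $\rho(t)$ be $t$ minus the largest power of two dividing $t$, and set
$$W_0=0,\qquad W_t=W_{\rho(t)}+\xi_t.$$
With a bar denoting clipping to $[-1,1]$, define
$$B_t=B_{t,w}=\begin{pmatrix}\epsilon\chi+\bar\zeta_t&\bar W_t\\1&0\end{pmatrix},\qquad c_t(x,u)=x^1+3\pi(u)+\mathbf 1\{t>1\}\,|u^1-x^2|,$$
where $\pi(u)=(|u^1|-1)_++|u^2|$. This instance belongs to S-1 and satisfies Assumptions 1 and 2. It has at most $KN+1\le\Gamma$ changes.

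*Regret on a segment.* Write $\bar u_t$ for the clipping of $u_t^1$, and $\pi_t=\pi(u_t)$. Then $x_{t+1}^2=u_t^1$, and
$$x_{t+1}^1=(\epsilon\chi+\bar\zeta_t)u_t^1+\bar W_t(1+u_t^2)\ge(\epsilon\chi+\bar\zeta_t)\bar u_t+\bar W_t-2\pi_t.$$
The comparator applies $(-\chi,0)$ on each segment, so its path length is at most $2(K-1)\le P$. The variable $\bar\zeta_t$ has mean zero and is independent of $(\chi,u_t)$. Hence the expected regret due to the segment is at least the expectation of
$$Z=\epsilon\sum_t(1+\chi\bar u_t)+Y,\qquad\text{where}\quad Y=\sum_t\pi_t+\sum_{t>1}|\bar u_t-\bar u_{t-1}|.$$
We always have $Z\ge0$. Moreover $Z\ge\epsilon N$ outside the event
$$\mathcal E_\chi=\Big\{Y\le\epsilon N,\ \chi\sum_t\bar u_t<0\Big\}.$$
We will show that $\Pr(\mathcal E_\chi)\le3/4$.

*Removing the clipping.* Condition on the controller's randomness and on the earlier segments. Each $W_t$ is a sum of at most $H$ increments. So some $W_t$ or $\zeta_t$ is clipped with probability at most $4Ne^{-8H}<1/8$. It therefore suffices to show that $\Pr(\mathcal E_\chi)\le5/8$ when $B_t$ is built from the unclipped variables.

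*Information about $\chi$.* Call step $t$ *costly* if $\pi_t>1/2$. Put $a_t=0$ at costly steps, $a_t=u_t^1/(1+u_t^2)$ at other steps, and $a_0=0$. In both cases $|a_t-\bar u_t|\le2\pi_t$ and $|a_t|\le2$.

After step $t$, reveal
$$O_t=W_t+\epsilon\chi a_t,\qquad O_t'=\zeta_t+\epsilon\chi\,\mathbf 1\{t\text{ costly}\}.$$
Together with $u_t$, these determine $x_{t+1}$. Stop this transcript just before the first step whose input would raise the running value of $Y$ above $\epsilon N$. The events $\mathcal E_+$ and $\mathcal E_-$ are disjoint, and the stopped transcript determines them.

Given $\chi$ and the past, $O_t$ and $O_t'$ are independent Gaussians of variance $\sigma^2$. The mean of $O_t$ is $O_{\rho(t)}+\epsilon\chi(a_t-a_{\rho(t)})$, with $O_0=0$. By the chain rule, the divergence between the transcript laws for $\chi=1$ and $\chi=-1$ is
$$\mathrm{KL}=\frac{2\epsilon^2}{\sigma^2}\,\mathbb E\Big[\sum_t(a_t-a_{\rho(t)})^2+\#\{\text{costly steps}\}\Big],$$
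where only steps of the stopped transcript are counted.

Each step lies in at most $H$ of the intervals $(\rho(t),t]$, because intervals of equal length are disjoint. Therefore
$$\sum_t(a_t-a_{\rho(t)})^2\le4H\sum_t|a_t-a_{t-1}|\le4H(1+4\epsilon N).$$
There are at most $2\epsilon N$ costly steps. Using $\epsilon N\ge1$, we get $\mathrm{KL}\le704H^3\epsilon^3N=0.088$. By Pinsker's inequality, the two laws are within $1/4$ in total variation. Hence $\Pr(\mathcal E_\chi)\le\frac12(1+\frac14)=\frac58$, as required.

*Summing over segments.* Each segment contributes expected regret at least $\epsilon N/4$. The total is at least $KN^{2/3}/(80H)$. Since $N\ge\Gamma/(4K)$ and $K\ge(1+P)/3$, this is $\Omega\big((1+P)^{1/3}\Gamma^{2/3}/\log T\big)$. $\blacksquare$
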